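# The Limits of Blocking Conductance

Claude

*Autonomous unpublished manuscript*

The blocking conductance theorem of Kannan, Lovász and Montenegro bounds the mixing time of a Markov chain by the total weight of a 'mixweight function'. In one form the function is fitted to an ordering of the states. In the other it is tested against each set separately. We determine how far each form can be improved.

For every finite reversible chain we prove a min–max theorem: the optimal weight for the worst ordering equals the largest mixing time, suitably normalized, of a chain obtained by merging states. Hence no bound that is monotone under merging beats it by more than a constant factor, on any chain.

On the cube $\{0,1\}^d$ the second form gives $O(d\ln^2 d)$, while the truth is $\Theta(d\ln d)$. We show that no theorem assuming only lower bounds on the one-step blocked flows of all sets can close this gap. There is a chain that expands at least as well as the cube, set by set, and needs $\Omega(d\ln^2d)$ steps. The same holds for single-site dynamics of every bounded-degree spin system whose conditional spin probabilities are bounded away from 1. We also strengthen Talagrand's isoperimetric inequality to one that describes, up to constants, all possible distributions of boundary degrees in the cube.

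## 1. Introduction

A sampling algorithm built on a Markov chain needs an estimate of how long to run. Many such estimates are isoperimetric: one shows that every set has a large boundary, and a general theorem converts this into a mixing bound. When the result is too weak, the fault may lie with the isoperimetric inequality, with the general theorem, or with the method itself. We study this question for blocking conductance.

Throughout, a *chain* is an irreducible time-reversible Markov chain $P$ on a finite set $V$ with at least two states. We write $\pi$ for its stationary distribution, $\pi_0=\min_u\pi(u)$, and $\lambda$ for its spectral gap. The ergodic flow is $Q(A,B)=\sum_{u\in A,v\in B}\pi(u)P(u,v)$. The chain is *lazy* if $P(u,u)\ge1/2$ for all $u$.

If $\sigma^t$ is the distribution after $t$ steps, put $\rho^m=(\sigma^0+\dots+\sigma^{m-1})/m$. The mixing time $\mathcal T$ is the least $m$ such that $\|\rho^m-\pi\|_{TV}\le1/4$ from every start. Our lower bounds also hold without averaging (Lemma 2.1). We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

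The conductance bound of Jerrum and Sinclair [13] contains a 'start penalty' $\ln(1/\pi_0)$. Lovász and Kannan [19] reduced it by treating sets of different sizes separately. Kannan, Lovász and Montenegro [14] then brought in node expansion, as follows. Order the $n$ states, let $S_i$ consist of the first $i$, and put

$$x_i=\pi(S_i),\qquad q(i,j)=Q\big(S_{\min(i,j)},\,V\setminus S_{\max(i,j)}\big)\qquad(1\le i,j<n).$$

Call $h_1,\dots,h_{n-1}\ge0$ a *mixweight function* for this ordering if

$$\sum_j h_j\,q(i,j)\ge 2x_i(1-x_i)\quad\text{for all } i. \tag{1.1}$$

The finite form of their theorem is the following.

**Theorem 1.1. (Kannan, Lovász and Montenegro)** *If the states are ordered by the value of $\rho^m/\pi$, and $h$ is a mixweight function for this ordering, then $\|\rho^m-\pi\|_{TV}\le\frac1m\sum_jh_j$.*

The ordering is rarely known. Without information about it, the best constant that the theorem offers is

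$$\mathcal B(P)=\max_{\text{orderings}}\ \min_{h}\ \sum_jh_j .$$

Our first result, Theorem 3.1, identifies this number exactly. It is the largest value of a normalized mixing time over all chains obtained from $P$ by merging states. Aldous and Fill [2, Problem 4.45] asked whether merging can increase the mixing time by more than a constant factor. The increase is at most of order $\ln(1/\pi_0)$ (see [5]), and Hermon and Peres [11] constructed graphs on which this order is attained. Theorem 3.1 gives the largest possible increase for each individual chain.

In applications one uses a weaker form of Theorem 1.1, in which a single function is tested against each set separately [14, Proposition 3.2]. A basic test case is the lazy walk on $\{0,1\}^d$. For $u\in A$ let $s_A(u)$ be the number of neighbours of $u$ outside $A$, and put $s_A=0$ off $A$.

**Theorem 1.2. (Talagrand [23])** *If $A\subset\{0,1\}^d$ has measure $x\le1/2$, then $\mathsf E\sqrt{s_A}\gtrsim x\sqrt{\ln(1/x)}$.*

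This gives $\mathcal T\lesssim d\ln^2d$ and $\lambda\gtrsim1/(d\ln d)$ [14, 20, 22]. Each is one logarithm away from the truth. Lau and Tjowasi [17] showed, by a long-range walk on a cycle, that the passage from Talagrand's quantity to the spectral gap must lose a logarithm in general. That leaves open whether finer information about the subsets of the cube would remove the loss.

We show that it would not. Theorem 4.3 constructs chains in which every set has larger blocked flows than some subset of the cube of the same measure. One has mixing time $\Omega(d\ln^2d)$, and another has spectral gap $O(\ln\ln d/(d\ln d))$. The construction also applies to Ising models and colourings on graphs of bounded degree. The obstacle is a set whose boundary is divided among $\ln d$ different scales of degree.

Both limits are attained for the cube. To reach the second, we prove a strengthening of Theorem 1.2 together with its converse (Theorem 4.1).

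Our lower bounds do not apply to arguments that restrict the sets to be examined. Examples are the use of connected sets in [1, 10], and the use of Hamming balls, by which Montenegro [20] recovers $O(d\ln d)$ for the cube.

Section 2 collects definitions. Section 3 states the min–max theorem and its consequences, and Section 4 states the results on the cube and on spin systems. The proofs are in Sections 5 and 6.

## 2. Profiles and potentials

### 2.1. Blocked flows and set-by-set criteria

As in [14, Section 3.5], the *atom-free version* of a chain replaces each state $u$ by an interval of length $\pi(u)$. After each step, the walk chooses a uniform point in the interval of its new state. A *set* is a measurable subset of this space, and it is *ordinary* if it is a union of states.

Let $A$ have measure $x$. Its *profile* is the function on $[0,1]$ given by

$$\Psi_A(y)=\begin{cases}\min\{Q(C,A^c):\ C\subseteq A,\ \pi(C)=y\},&y\le x,\\ \min\{Q(A,C):\ C\subseteq A^c,\ \pi(C)=1-y\},&y\ge x.\end{cases}$$

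This is the flow across the cut that survives when measure $|y-x|$ is blocked on one side. Clearly $\Psi_{A^c}(y)=\Psi_A(1-y)$.

Put $m_t=\pi\{u\in A:P(u,A^c)>t\}$. It is best to block the points most likely to cross, so

$$\Psi_A(y)=\int_0^1(y-x+m_t)_+\,dt\qquad(y\le x). \tag{2.1}$$

Thus $\Psi_A$ is convex on $[0,x]$, and likewise on $[x,1]$. The *spread* of $A$, introduced in [14], is

$$\psi(A)=\int_0^x\Psi_A(y)\,dy=\frac12\int_0^1m_t^2\,dt. \tag{2.2}$$

A *set-by-set criterion* is a statement of the following kind, valid for all lazy chains with $\pi_0$ at least a given number:

> If $(\pi(A),\Psi_A)\in\mathcal F$ for every set $A$, then $\mathcal T\le T$ (or $\lambda\ge\lambda_0$).

The family $\mathcal F$ is arbitrary, except that it must be closed under increasing the profile. It may be tailored to the chain one wishes to analyse.

Bounds in terms of conductance, average conductance and spread are of this kind. So is Proposition 3.2 of [14]. Its hypothesis is that a function $h(y)=h(1-y)\ge0$ satisfies

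$$\int_0^1h(y)\Psi_A(y)\,dy\ge2\pi(A)(1-\pi(A))\quad\text{for all }A, \tag{2.3}$$

and it gives $\mathcal B\le\int h$.

We say that $P'$ *dominates* $P$ if for every $x\in(0,1)$ there is a set $A$ of measure $x$ in $P$ such that $\Psi'_S\ge\Psi_A$ pointwise for every set $S$ of measure $x$ in $P'$. The hypothesis of any set-by-set criterion then passes from $P$ to $P'$.

**Remark.** In [14] a mixweight function is defined on $[0,1]$, and (1.1) reads $\int h(y)q(x,y)\,dy\ge2x(1-x)$ for all $x$. Since $q(x_i,\cdot)$ is linear on each state, its weight can be moved to the points $x_j$ to give a solution of (1.1).

Conversely, for a lazy chain, take point masses $h_j$ at the $x_j$ and add the constant function 8. At distances $a,b$ from the ends of a state, the point masses fall short by at most $2ab$, while holding alone gives $\int q(x,y)\,dy\ge ab/4$. So the two optimal weights differ by at most 8.

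### 2.2. A normalized mixing time

For $g:V\to\mathbb R$ put

$$\mathcal Lg(u)=\sum_vQ(u,v)\big(g(u)-g(v)\big),\qquad D(g)=\sum_{u,v}\pi(u)\pi(v)|g(u)-g(v)|.$$

Let $g_{ab}$ solve $\mathcal Lg_{ab}=\mathbf 1_a-\mathbf 1_b$. It is the potential of a unit current from $a$ to $b$, and is unique up to an additive constant. Define

$$\mathcal H(P)=\max_{a,b}D(g_{ab}).$$

Equivalences of the following type are standard [2]. We include a proof in Section 5.1.

**Lemma 2.1.** *We have $\mathcal H/4\le\mathcal T\le3\mathcal H$ and $\mathcal H\ge2/\lambda$. If the distribution at time $t$, in discrete or continuous time, is within $1/4$ of $\pi$ from every start, then $\mathcal H\le8t$.*

## 3. General mixing results

### 3.1. A min–max theorem

A partition of $V$ into at least two classes defines a *contraction* of $P$. Its states are the classes, and it moves from $X$ to $Y$ with probability $Q(X,Y)/\pi(X)$. A contraction of a lazy chain is lazy.

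**Theorem 3.1.** *For every chain $P$,*

$$\mathcal B(P)=\max\{\mathcal H(\bar P):\ \bar P\text{ is a contraction of }P\}.$$

So Theorem 1.1 is optimal, chain by chain, among all bounds that are inherited by contractions.

**Corollary 3.2.** *Suppose that $U(P)\ge\mathcal T(P)$ for all chains, and that $U$ does not increase under contraction. Then $\mathcal B(P)\le4U(P)$ for every chain.* □

This also settles how $\mathcal B$ compares with functional inequalities. Let $\alpha$ be the modified log-Sobolev constant, normalized so that relative entropy decays as $e^{-\alpha t}$ in continuous time [3]. A function on a contraction is a function on $V$ that is constant on classes, so contraction cannot decrease $\lambda$, $\alpha$ or $\pi_0$. Applying the usual continuous time bounds and Lemma 2.1 to each contraction gives

$$\mathcal B\le\frac8\alpha\ln\Big(8\ln\frac1{\pi_0}\Big),\qquad \mathcal B\le\frac8\lambda\ln\frac2{\sqrt{\pi_0}}\lesssim\mathcal T\ln\frac1{\pi_0}. \tag{3.1}$$

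For the cube $\alpha\asymp1/d$, and so $\mathcal B\asymp d\ln d$. The logarithm lost there is entirely the price of testing sets separately.

### 3.2. An example with the full start penalty

The last bound in (3.1) can be attained on a Cayley graph of bounded degree. In the *lamplighter walk* on the $n$-cycle, a state is a set of lit lamps together with a position on the cycle. A step randomizes the lamp at the current position, makes one lazy move, and randomizes the lamp at the new position. The mixing time is of order $n^2$ [18, Chapter 19].

**Proposition 3.3.** *For the lamplighter walk, $\mathcal B\asymp n^3\asymp\mathcal T\ln(1/\pi_0)$.*

## 4. The cube and spin systems

### 4.1. An optimal form of Talagrand's inequality

Put

$$\Upsilon(b)=\frac{b}{\sqrt{\ln(e+1/b)}},\qquad\Upsilon(0)=0.$$

For $2^{-d}\le x\le1/2$, let $j_0$ and $J$ be the least integers with $4^{j_0}\ge\log_2(1/x)$ and $4^J\ge d$. The *boundary* of $A\subset\{0,1\}^d$ is the set $\{s_A>0\}$.

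**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold for $2^{-d}\le x\le1/2$.*

(a) *Let $A\subset\{0,1\}^d$ have measure $x$. If its boundary is covered by sets $W_0,W_1,\dots$ with $s_A\le4^j$ on $W_j$, then*

$$\sum_j\Upsilon\big(2^j\pi(W_j)\big)\ge cx.$$

(b) *Let $p_{j_0},\dots,p_J\ge0$ satisfy $\sum_j\Upsilon(2^jp_j)\ge x$. Then there is an $A\subset\{0,1\}^d$ with $cx\le\pi(A)\le x$ whose boundary is covered by sets $W_{j_0},\dots,W_J$, with $\pi(W_j)\le Cp_j$ and $s_A\le C4^j$ on $W_j$.*

We shall see in Section 6.3 that indices below $j_0-O(1)$ are negligible in (a). So, up to constants, (a) is the only constraint on the distribution of $s_A$. It implies Theorem 1.2, because $\sum_j\Upsilon(a_j)\le\Upsilon(\sum_ja_j)$.

The proof of (a) uses the interpolation argument of Cordero-Erausquin and Ledoux [6, Theorem 6], with scales of degree in place of coordinates. The sets in (b) are unions of threshold events of different sizes. They are modelled on the Gaussian boxes of Keller, Mossel and Sen [15], and on the unequal tribes used in [16] for a converse to Talagrand's influence inequality.

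**Corollary 4.2.** *Let $L_x=J-j_0+1\asymp\ln\big(2d/\log_2(1/x)\big)$. For the lazy walk on the cube, every $A\subset\{0,1\}^d$ of measure $x\le1/2$ satisfies*

$$\psi(A)\gtrsim\frac{x^2\ln(eL_x/x)}{d\,L_x},$$

*and the reverse inequality holds for some $A$ with $cx\le\pi(A)\le x$. In particular, for $d\ge3$,*

$$\min_{0<\pi(A)\le1/2}\frac{\psi(A)}{\pi(A)^2}\asymp\frac{\ln\ln d}{d\ln d}.$$

For sets of constant measure, the lower bound can also be deduced from the inequality of Eldan and Gross [8], in the form given in [9].

### 4.2. Chains that expand as well but mix more slowly

A *spin system* on a graph $G$ with $d$ nodes is a distribution of the form

$$\pi(u)\propto\prod_if_i(u_i)\prod_{ik\in E(G)}f_{ik}(u_i,u_k),$$

where the spins $u_i$ range over a finite set and the weights are non-negative. It is *$\kappa$-free* if the conditional distribution of any one spin, given all the others, never has an atom larger than $1-\kappa$.

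A *single-site chain* is a chain on the support of $\pi$, reversible with respect to $\pi$, that changes at most one spin per step. From any state, it must change each given spin with probability at most $1/d$.

Examples are the walk on the cube, Glauber dynamics for Ising and Potts models with bounded couplings and fields, and Glauber dynamics for colourings with at least $\Delta+2$ colours, where $\Delta$ is the maximum degree. Many such chains mix in $O(d\ln d)$ steps, for instance for colourings with more than $2\Delta$ colours [12].

**Theorem 4.3.** *Fix $\Delta$ and $\kappa>0$, and let $d$ be sufficiently large. Let $P$ be a single-site chain for a $\kappa$-free spin system on a graph with $d$ nodes and maximum degree at most $\Delta$. Then there are lazy chains $P'$ and $P''$, both dominating $P$ and with $\pi_0$ no smaller than that of $P$, such that*

$$\lambda(P')\lesssim\frac{\ln\ln d}{d\ln d},\qquad\mathcal T(P'')\gtrsim d\ln^2d.$$

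*The constants depend only on $\Delta$ and $\kappa$. If $P$ is the walk on the cube, then the comparison set $A$ can be taken to be ordinary whenever $S$ is.*

**Corollary 4.4.** *For such a chain $P$, no set-by-set criterion gives a mixing bound $o(d\ln^2d)$, or a lower bound on $\lambda$ of larger order than $\ln\ln d/(d\ln d)$. In particular, every $h$ satisfying (2.3) has $\int h\gtrsim d\ln^2d$. For the cube, this remains true for criteria that test only ordinary sets.* □

### 4.3. The best set-by-set bounds for the cube

The last sentence of Corollary 4.4 covers the evolving set bounds of [21, 22] that use a concave gauge. Let $A$ be an ordinary set of measure $x$ in a lazy chain. Let $X$ be the measure of $\{u:P(u,A)\ge\theta\}$, with $\theta$ uniform in $[0,1]$. Then $\mathsf EX=x$. By (2.1), $\Psi_A(y)$ equals $\mathsf E(y-X)_+$ for $y\le x$ and $\mathsf E(X-y)_+$ for $y\ge x$. Increasing the profile therefore decreases $\mathsf Ef(X)$ for every concave $f$.

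Both limits in Corollary 4.4 are attained for the cube. For the mixing time this is shown in [14, 20]. For the gap, [21, Theorem 3.2] states that $\lambda$ is at least the minimum of $1-\mathsf E\sqrt{X/x}$ over ordinary sets with $0<x\le1/2$. By (2.2),

$$1-\mathsf E\sqrt{X/x}=\tfrac12\mathsf E\big(1-\sqrt{X/x}\big)^2\ge\tfrac18\mathsf E(1-X/x)_+^2=\frac{\psi(A)}{4x^2},$$

and Corollary 4.2 applies.

So the best bounds that set-by-set criteria can give for the cube have order exactly $d\ln^2d$ for $\mathcal T$, and exactly $d\ln d/\ln\ln d$ for $1/\lambda$.

## 5. Proofs I: Markov chains

### 5.1. Proof of Lemma 2.1

Norms are taken in $L^1(\pi)$. If $g$ has mean zero, then $\|g\|\le D(g)\le2\|g\|$.

Suppose that $\mathcal Lg=\mu-\nu$ for two probability distributions. Up to a constant, $g=\sum\mu(a)\nu(b)g_{ab}$, so $D(g)\le\mathcal H$. This applies to an eigenfunction for $\lambda$ scaled so that $\|g\|=2/\lambda$, and gives $\mathcal H\ge2/\lambda\ge1$. It also applies to $g=m\rho^m/\pi$, for which $\mathcal Lg=\sigma^0-\sigma^m$. Hence $\|\rho^m-\pi\|_{TV}\le\mathcal H/(2m)$, and $\mathcal T\le\lceil2\mathcal H\rceil\le3\mathcal H$.

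Conversely, let $g=g_{ab}$ have mean zero, so that $\|g-Pg\|\le2$. Let $M$ be a $\pi$-reversible kernel whose rows are within $1/4$ of $\pi$. Any two rows are within $1/2$ of each other, so $\|Mg\|\le\|g\|/2$. Therefore $D(g)\le4\|g-Mg\|$. The last norm is at most $m$ for $M=\frac1m\sum_{t<m}P^t$, and at most $2t$ for $M=P^t$ or $M=e^{t(P-I)}$. □

### 5.2. Proof of Theorem 3.1

The *flux* of $g$ through $S\subseteq V$ is

$$F_g(S)=\sum_{u\in S,\,v\notin S}Q(u,v)\big(g(u)-g(v)\big)=\sum_{u\in S}\mathcal Lg(u). \tag{5.1}$$

Call $g$ *admissible* if $F_g(S)\le1$ for every level set $S=\{g>s\}$.

**Lemma 5.1.** *$\mathcal B(P)$ is the maximum of $D(g)$ over admissible $g$.*

**Proof.** Fix an ordering. By linear programming duality, the least weight of a mixweight function is

$$\max\Big\{\sum_i2x_i(1-x_i)\gamma_i:\ \gamma\ge0,\ \sum_i\gamma_iq(i,j)\le1\text{ for all }j\Big\}. \tag{5.2}$$

The feasible region is bounded, since $q(i,i)>0$. For $g=\sum_i\gamma_i\mathbf 1_{S_i}$, the objective is $D(g)$ and the $j$th constraint is $F_g(S_j)\le1$. So every feasible point gives an admissible function.

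Conversely, let $g$ be admissible. Order the states by decreasing $g$, and within each tie put the states with $\mathcal Lg<0$ first. As $S_j$ grows through a tie, (5.1) shows that $F_g(S_j)$ first falls and then rises. It is at most 1 at both ends, hence throughout. So $g-\min g$ is feasible for this ordering. □

An admissible function on a contraction lifts to an admissible function on $V$, with the same value of $D$. By (5.1), each potential $g_{ab}$ of a contraction is admissible. Hence $\mathcal H(\bar P)\le\mathcal B(P)$ for every contraction $\bar P$.

For the reverse inequality, choose an admissible $g$ with $D(g)=\mathcal B(P)$ that takes as few values as possible, say $k$. Since $\mathcal B>0$, we have $k\ge2$. Contract each set on which $g$ is constant, and order the $k$ states of the resulting chain $\bar P$ by decreasing $g$.

Consider (5.2) for this ordering of $\bar P$. Its optimum is $\mathcal B(P)$, since $g-\min g$ is feasible and every feasible point lifts to an admissible function. Take an optimal vertex $\gamma\in\mathbb R^{k-1}$. No $\gamma_i$ vanishes, for otherwise we would have an optimal function with fewer than $k$ values. A vertex satisfies at least $k-1$ constraints with equality, so all $k-1$ flux constraints are tight.

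By (5.1), the corresponding function $\bar g$ satisfies $\mathcal L\bar g=\mathbf 1_a-\mathbf 1_b$, where $a$ and $b$ are the first and last states. Thus $\mathcal H(\bar P)\ge D(\bar g)=\mathcal B(P)$. □

### 5.3. Proof of Proposition 3.3

The upper bound follows from (3.1). For the lower bound let $n\ge4$, and let $M=n2^n$ be the number of states. For $1\le k\le n/4$, put $\phi_k=4^{-k}(k-|i|)^2$ if the position $i$ and all lit lamps lie in $[-k,k]$, and $\phi_k=0$ otherwise.

For $s\ge0$ let $r=\lfloor2^k\sqrt s\rfloor+1$. The set $\{\phi_k>s\}$ is empty unless $r\le k$. In that case it consists of the states with $|i|\le k-r$ and all lit lamps in $[-k,k]$. The flow out of it is $2\cdot\frac14\cdot2^{2k+1}/M=4^k/M$, and $\phi_k$ drops by $4^{-k}(2r-1)$ along every exit. Its flux is therefore at most $(2^{k+1}\sqrt s+1)/M$. Only indices with $2^k\sqrt s<n/4$ contribute, so these fluxes sum to at most $2n/M$.

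Let $g=\max_k\phi_k$. If $g(u)>s\ge g(v)$ and $\phi_k(u)=g(u)$, then $\phi_k(v)\le s$ and $\phi_k(u)-\phi_k(v)\ge g(u)-g(v)$. So every level set of $g$ has flux at most $2n/M$.

There are $4^k$ lamp patterns within $[-k,k]$ in which lamp $k$ is lit, and these families are disjoint for different $k$. Also, $g$ vanishes on at least half of the states. Hence

$$D(g)\ge\mathsf Eg\ge\frac1M\sum_{k\le n/4}\ \sum_{|i|\le k}(k-|i|)^2\gtrsim\frac{n^4}M.$$

Lemma 5.1 gives $\mathcal B\gtrsim n^3$. □

## 6. Proofs II: isoperimetry

### 6.1. Lemmas

We use three elementary facts about $\Upsilon$. The function $\Upsilon(b)/b$ increases, the function $\Upsilon(b)/b^2$ decreases, and

$$\Upsilon^{-1}(p)\asymp p\sqrt{\ln(e/p)}\qquad(0<p\le1). \tag{6.1}$$

We also need a bound on the probability of lying near a quantile.

**Lemma 6.1.** *Let $Z$ be a sum of $n$ independent $0$–$1$ variables with means in $[\kappa,1-\kappa]$. Let $0<p<1$ and $\ell=\ln(e/p)$, and let $k$ be the integer with $\mathsf P(Z>k)<p\le\mathsf P(Z\ge k)$. For every integer $R\ge1$ there is a $C=C(\kappa,R)$ such that, if $n\ge C\ell$, then*

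$$\mathsf P(|Z-k|\le R)\le Cp\sqrt{\ell/n}.$$

*In particular, $\mathsf P(Z>k)\ge p\big(1-C\sqrt{\ell/n}\big)$.*

**Proof.** Hoeffding's inequality gives $k\le\mathsf EZ+\sqrt{n\ell}$. Tilt the law of $Z$ by $e^{\theta Z}$, where $\theta=(30/\kappa)\sqrt{\ell/n}\le1$. Under every tilt between 0 and 1, each summand has variance at least $\kappa/6$. So the mean rises by at least $5\sqrt{n\ell}$.

A sum of independent $0$–$1$ variables is unimodal, with its mode within 1 of its mean (Darroch [7]). Hence $e^{\theta i}\mathsf P(Z=i)$ is non-decreasing for $i\le\mathsf EZ+4\sqrt{n\ell}$.

Put $r=\lceil\sqrt{n/\ell}\rceil$. If $C$ is large, this range includes $k+R+r$. For $|i-k|\le R$ and $k+R<i'\le k+R+r$ we get

$$\mathsf P(Z=i)\le e^{\theta(2R+r)}\mathsf P(Z=i').$$

The exponent is bounded, and the $r$ probabilities on the right sum to less than $p$. So $\mathsf P(Z=i)\lesssim p/r$. □

### 6.2. Proof of Theorem 4.1

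**(a)** Let $u^i$ be $u$ with coordinate $i$ flipped. Let $\nabla^+F(u)$ be the vector with entries $(F(u)-F(u^i))_+$. Put $T_tF(u)=\mathsf EF(u\oplus\zeta)$, where the bits $\zeta_i$ are independent with mean $(1-e^{-t})/2$.

For $f=\mathbf 1_A$, the Fourier expansion gives

$$(1-e^{-4})\,x(1-x)\le\|f\|_2^2-\|T_2f\|_2^2=2\int_0^1\mathsf E|\nabla^+T_{2t}f|^2\,dt. \tag{6.2}$$

We also have the standard pointwise bound

$$|\nabla^+T_tf|\le t^{-1/2}. \tag{6.3}$$

Indeed, $T_tf(u)-T_tf(u^i)=\mathsf E[f(u\oplus\zeta)\chi_i]$, where $1-\chi_i$ is the likelihood ratio for flipping $\zeta_i$. The $\chi_i$ are independent, with mean 0 and variance $4/(e^{2t}-1)$. Since $f(u\oplus\zeta)$ has variance at most $1/4$, Bessel's inequality gives (6.3).

For $1\le4^i\le d$ and $z\in\mathbb R^d$, let $N_i(z)$ be $2^{-i}$ times the sum of the $4^i$ largest absolute values of the entries. This is a norm, and it is monotone on non-negative vectors. The entries of rank $4^i,\dots,4^{i+1}-1$ are at most $2^{-i}N_i(z)$ in absolute value. Hence

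$$N_i(z)\le|z|,\qquad|z|^2\le3\sum_iN_i(z)^2. \tag{6.4}$$

Since $\nabla^+T_tF\le T_t\nabla^+F$ in each coordinate,

$$N_i(\nabla^+T_tF)\le T_t\big(N_i(\nabla^+F)\big). \tag{6.5}$$

Put $b_i=\mathsf EN_i(\nabla^+f)=2^{-i}\,\mathsf E\min(s_A,4^i)$. We claim that

$$\sum_i\Upsilon(b_i)\gtrsim x. \tag{6.6}$$

We may assume that all $b_i\le1$. Fix $0<t\le1$ and let $\phi=N_i(\nabla^+T_tf)$. By (6.3)–(6.5), $\phi\le t^{-1/2}$ and $\mathsf E\phi\le b_i$. Hypercontractivity [4] states that $\|T_t\phi\|_2\le\|\phi\|_r$ for $r=1+e^{-2t}$. As $2/r=1+\tanh t\ge1+t/2$, we obtain

$$\mathsf EN_i(\nabla^+T_{2t}f)^2\le\|\phi\|_r^2\le t^{-1}\big(b_i\sqrt t\big)^{2/r}\le t^{-1/2}\,b_i^{1+t/2}.$$

The integral of the right-hand side over $[0,1]$ is $O(\Upsilon(b_i))$. With (6.2) and (6.4), this proves (6.6).

Finally, put $a_j=2^j\pi(W_j)$. Then

$$b_i\le\sum_j2^{-|i-j|}a_j\le6\max_j2^{-|i-j|/2}a_j.$$

So $\Upsilon(b_i)\le36\sum_j2^{-|i-j|/2}\Upsilon(a_j)$. Summing over $i$ proves (a).

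**(b)** Choose $0\le x_j\le\Upsilon(2^jp_j)$ with $\sum_jx_j=x$. By (6.1),

$$2^{-j}x_j\sqrt{\ln(e/x_j)}\lesssim p_j. \tag{6.7}$$

Discard the indices with $x_j<2^{j_0-j-2}x$. The remaining $x_j$ sum to at least $x/2$, and satisfy $\ln(e/x_j)\le4^{j+1}$. Put $n_j=C_04^j$, where $C_0$ is a large absolute integer.

Suppose first that the remaining indices with $n_j\le d/2$ carry total weight at least $x/4$. Give each of them its own block of $n_j$ coordinates; this uses at most $2d/3$ coordinates. Let $Z_j$ be the sum over the block, and let $k_j$ be the threshold of Lemma 6.1 for $p=x_j$. Put

$$A=\bigcup_j\{Z_j>k_j\}.$$

These events are independent, with probabilities in $[x_j/2,x_j]$. Hence $1-e^{-x/8}\le\pi(A)\le x$.

An edge in block $j$ can leave $A$ only from $W_j'=\{|Z_j-k_j|\le1\}$. By Lemma 6.1 and (6.7), $\pi(W_j')\lesssim p_j$. On $W_j=W_j'\setminus\bigcup_{i>j}W_i'$ we have $s_A\le\frac43n_j$, as required.

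Otherwise the remaining indices with $n_j>d/2$ carry weight at least $x/4$. There are $O(1)$ of them, so one has $x_j\gtrsim x$ and $4^j\asymp d$. For this index, (6.7) gives $p_j\gtrsim x\sqrt{\ln(e/x)/d}$. If $d\ge C_0\ln(e/x)$, use a single threshold event on all $d$ coordinates, with $p=x$. If not, then $p_j\gtrsim x$, and we take $W_j=A$ for any $A$ with measure in $[x/2,x]$. □

### 6.3. Proof of Corollary 4.2

For the lazy walk, $P(u,A^c)=s_A(u)/(2d)$ on $A$. So (2.2) becomes

$$\psi(A)=\frac1{4d}\sum_{k\ge1}\pi(s_A\ge k)^2. \tag{6.8}$$

Let $W_j=\{4^{j-1}<s_A\le4^j\}$ and $a_j=2^j\pi(W_j)$, for $0\le j\le J$. These sets are disjoint, and $W_j\subseteq\{s_A\ge k\}$ for at least $4^{j-1}$ values of $k$. Therefore $\sum_ja_j^2\le16d\,\psi(A)$.

For $j<j_0$ we have $a_j\le2^jx\le\sqrt x$, so $\Upsilon(a_j)\lesssim2^{j-j_0}x$. Hence, for a large constant $C$, the indices $j<j_0-C$ contribute at most half of the bound in Theorem 4.1(a).

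There are $M\asymp L_x$ other indices. Let $\bar a$ be the root mean square of their $a_j$. Summing the inequality $\Upsilon(a)\le\Upsilon(\bar a)(1+a^2/\bar a^2)$ gives $\Upsilon(\bar a)\gtrsim x/M$. By (6.1), $M\bar a^2\gtrsim x^2\ln(eM/x)/M$, which is the lower bound.

For the upper bound, apply Theorem 4.1(b) with $p_j=2^{-j}b$, where $b=\Upsilon^{-1}(x/L_x)$. The resulting set has $\pi(s_A\ge k)\lesssim b\min(2^{-j_0},k^{-1/2})$. So (6.8) gives $d\,\psi(A)\lesssim b^2L_x$, and (6.1) gives the required estimate.

The final assertion follows because $\ln(eL)/L$ decreases for $L\ge1$, and $L_x\le L_{1/2}\asymp\ln d$. □

### 6.4. Proof of Theorem 4.3

Constants may now depend on $\Delta$ and $\kappa$, and we may assume that $\kappa\le1/3$. Put

$$\mathcal J=\Big\{j:\ \sqrt d\le4^j\le\frac d{2\Delta+2}\Big\},\qquad L=|\mathcal J|\asymp\ln d,\qquad N=2^{\lfloor d^{1/3}\rfloor},$$

and let $*$ denote the largest element of $\mathcal J$. Define

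$$\omega(y)=\frac yL\sqrt{\ln(L/y)}\qquad(0<y\le1).$$

The function $\omega$ increases and $\omega(y)/y$ decreases. For $j\in\mathcal J$ and $y\ge1/(2N)$,

$$2^{-j}\sqrt{\ln(L/y)}=O(d^{-1/12}). \tag{6.9}$$

**I. Sets with boundary at every scale.**

**Lemma 6.2.** *There is a constant $C_1\ge1$ with the following property. For $1/(2N)\le x\le1/2$, the chain $P$ has a set $A$ of measure $x$ and sets $W_j$ $(j\in\mathcal J)$ with $\pi(W_j)\le C_12^{-j}\omega(x)$, such that a step from any point $u$ crosses between $A$ and $A^c$ with probability at most*

$$\frac{C_1}d\sum_{j\in\mathcal J}4^j\,\mathbf 1_{W_j}(u).$$

**Proof.** Take an independent set $I$ of at least $d/(\Delta+1)$ nodes, and disjoint subsets $B_j\subseteq I$ with $|B_j|=4^j$. Let $\tau$ denote the spins outside $I$. Given $\tau$, the spins in $I$ are independent.

For each $i\in I$ and each configuration of its neighbours, choose a set of spins with conditional probability in $[\kappa,1-\kappa]$. To do so, take an atom of mass at least $1/3$ if there is one, and otherwise add atoms until the mass reaches $1/3$. Let $\xi_i$ indicate that the spin at $i$ lies in the chosen set, and put $Z_j=\sum_{i\in B_j}\xi_i$.

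For numbers $p_j\asymp x/L$ chosen below, let $k_j(\tau)$ be the threshold of Lemma 6.1 for $p_j$ and the conditional law of $Z_j$. Put $Y_j=Z_j-k_j(\tau)$.

Changing one spin alters at most $\Delta+1$ of the $\xi_i$. It alters the conditional laws of at most $\Delta$ of them, and so moves $k_j$ by at most $\Delta$. Thus $Y_j$ changes by at most $R=2\Delta+1$. It changes only if the node lies in $B_j$ or is adjacent to $B_j$. Put $W_j=\{|Y_j|\le R\}$. By (6.9), Lemma 6.1 applies for each $\tau$, and gives the stated bound on $\pi(W_j)$.

Let $p=1-(1-x)^{1/L}\asymp x/L$. Take $p_j=p$ for $j\ne*$, and put $E=\bigcup_{j\ne*}\{Y_j>0\}$. Given $\tau$, these events are independent, with probabilities in $[(1-\varepsilon)p,\,p]$, where $\varepsilon=O(d^{-1/12})$. So

$$(1-p)^{L-1}\le1-\pi(E)\le(1-p)^{L-1}+L\varepsilon p.$$

Define $p_*$ by $(1-p_*)(1-\pi(E))=1-x$. Since $L\varepsilon\to0$, we have $p\le p_*\le2p$. Conditional independence gives

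$$\pi\big(E\cup\{Y_*>0\}\big)\le x\le\pi\big(E\cup\{Y_*\ge0\}\big).$$

Let $A$ be any set of measure $x$ between these two sets.

For $u\in W_*$ the crossing bound is trivial, since $4^*\asymp d$. For $u\notin W_*$, the variable $Y_*$ keeps the same non-zero sign during the step. A crossing must then change one of the events $\{Y_j>0\}$ with $j\ne*$. This requires $u\in W_j$, and has probability at most $(\Delta+1)4^j/d$. □

Write $w=|y-x|$. The set $\bigcup_{i>j}W_i$ has measure at most $C_12^{-j}\omega(x)$. Blocking it on the relevant side of the cut shows that, for $j\in\mathcal J$,

$$\Psi_A(y)\le\frac{2C_1^2\,2^j\omega(x)}d\quad\text{if }j=*\text{ or }w\ge C_12^{-j}\omega(x). \tag{6.10}$$

Blocking all the $W_i$ shows that

$$\Psi_A(y)=0\quad\text{if }w\ge2C_12^{-\min\mathcal J}\omega(x). \tag{6.11}$$

**II. The chain $P'$.** Its states are $1,\dots,N$, with the uniform distribution. In the atom-free version, state $a$ is the interval $((a-1)/N,\,a/N]$. Put $K=1152\,C_1^2$.

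For each $j\in\mathcal J$, cut the states into consecutive *blocks*, working down from $N$. The block whose largest state is $a$ has $\lceil K2^{-j}N\omega(a/N)\rceil$ states. By (6.9) this is at most $\lceil a/100\rceil$. So the next block has largest state at least $a/2$, and adjacent blocks differ in size by a factor of at most 2.

Let $\mathcal U_j$ be the family of unions of two adjacent blocks, and put

$$Q_j(C,C')=\sum_{U\in\mathcal U_j}\frac{\pi(C\cap U)\,\pi(C'\cap U)}{\pi(U)},\qquad r_j=\frac{4^j}{4d}.$$

The flow of $P'$ is $\sum_jr_jQ_j$, with all remaining probability used for holding. Each state lies in at most two members of $\mathcal U_j$, and $2\sum_jr_j\le1/3$. So $P'$ is a lazy chain. As in the example of [17], every scale of step length contributes equally to the variance of a step.

**Lemma 6.3.** *Let $S$ be a set of $P'$ with measure $x\in[1/(2N),1/2]$, and let $\delta=\delta_j=K2^{-j}\omega(x)$. If $C\subseteq S$, $C'\subseteq S^c$ and $\pi(C)+\pi(C')\ge1-\delta/12$, then $Q_j(C,C')\ge\delta/144$.*

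**Proof.** Call a block *large* if its right endpoint is at least $x/2$. The large blocks are consecutive, and each has measure at least $\delta/2$. The other blocks have total measure less than $x/2$. Also $\delta\le x$, by (6.9).

Suppose that $S$ fills at least half of one large block and less than half of another. Then this happens for two adjacent large blocks. Their union $U$ has $\pi(U)\ge\delta$, and each of $S$ and $S^c$ fills at least a sixth of it. So each of $C$ and $C'$ fills at least a twelfth, and $U$ contributes at least $\delta/144$.

Suppose instead that $S^c$ fills at least half of every large block $B$. Then $\pi(C'\cap B)\ge\pi(B)/3$, and $B$ lies in some $U$ with $\pi(U)\le3\pi(B)$. Counting only pairs of points in the same large block gives

$$Q_j(C,C')\ge\frac19\sum_{B\text{ large}}\pi(C\cap B)\ge\frac19\Big(\frac x2-\frac\delta{12}\Big)\ge\frac\delta{144}.$$

The remaining case is symmetric, since $\pi(S^c)\ge x$. □

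**III. Domination.** By taking complements, it suffices to treat sets $S$ of measure $x\le1/2$.

First let $x\ge1/(2N)$, and take $A$ from Lemma 6.2. If $w>\delta_j/12$ for all $j\in\mathcal J$, then $\Psi_A(y)=0$ by (6.11). Otherwise let $j$ be the largest index with $w\le\delta_j/12$. Either $j=*$ or $w>\delta_j/24$, so (6.10) applies. Lemma 6.3 gives

$$\Psi'_S(y)\ge\frac{r_j\delta_j}{144}=\frac{K2^j\omega(x)}{576\,d}\ge\Psi_A(y).$$

Now let $x<x_1=1/(2N)$. Take the sets $A_1$ and $W_j$ of Lemma 6.2 for $x_1$. By (6.9), $\pi(\bigcup W_j)\le x_1/2$, and so $Q(A_1,A_1)\ge x_1/2$. Form $A$ by keeping the fraction $x/x_1$ of $A_1$ within each state. Then

$$Q(A,A)=(x/x_1)^2Q(A_1,A_1)\ge Nx^2,$$

so $\Psi_A(x)\le x(1-Nx)$. Every point that can step into $A$ lies in $A_1\cup\bigcup W_j$, so $\Psi_A(y)=0$ for $y\ge1/N$. Convexity yields

$$\Psi_A(y)\le\min(x,y)\,\big(1-N\max(x,y)\big)_+ .$$

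In $P'$, any two sets satisfy $Q'(C,C')\le N\pi(C)\pi(C')$. Hence $\Psi'_S(y)$ is at least the right-hand side. So $P'$ dominates $P$.

Every contraction of $P'$ also dominates $P$. Indeed, a set of the contraction and its blocked part can be spread proportionally over the states in each class. This gives sets of $P'$ with the same measures and the same flow.

All these chains have smallest stationary probability at least $1/N$, whereas that of $P$ is at most $(1-\kappa)^{|I|}\le1/N$. Their ordinary sets have measures that are multiples of $1/N$. For the cube, such a measure is a multiple of $2^{-d}$, so the set $A$ in Lemma 6.2 can be chosen ordinary.

**IV. Slow mixing.** The function $a\mapsto a/N$ has variance of order 1, and a step at scale $j$ changes it by $O(2^{-j}\omega(1))$. Therefore

$$\lambda(P')\lesssim\sum_jr_j4^{-j}\omega(1)^2\lesssim\frac{\ln L}{dL}\asymp\frac{\ln\ln d}{d\ln d}.$$

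For the mixing time, put $y_0=N^{-1/2}$ and

$$g(a)=\int_{\max(a/N,\,y_0)}^1\frac{dz}{\omega(z)^2}.$$

Every non-trivial level set of $g$ has the form $\{1,\dots,a\}$ with $y=a/N\ge y_0/2$. At scale $j$, at most two members of $\mathcal U_j$ meet both sides of this cut. Each such $U$ consists of states between $a/4$ and $4a$. Since $2^{-j}N\omega(y)\ge1$, we have $\pi(U)\lesssim2^{-j}\omega(y)$.

The flow inside $U$ at this scale is $r_j\pi(U)$, and $g$ varies on $U$ by $O(\pi(U)/\omega(y)^2)$. So each scale contributes $O(r_j4^{-j})=O(1/d)$ to the flux. Every level set of $g$ therefore has flux $O(L/d)$.

On the other hand,

$$D(g)=\sum_{a<N}\frac{2a}N\Big(1-\frac aN\Big)\big(g(a)-g(a+1)\big)\gtrsim\int_{y_0}^{1/2}\frac{z\,dz}{\omega(z)^2}=L^2\ln\frac{\ln(L/y_0)}{\ln(2L)}\gtrsim L^3.$$

Lemma 5.1 gives $\mathcal B(P')\gtrsim dL^2$. By Theorem 3.1 and Lemma 2.1, some contraction $P''$ of $P'$ satisfies

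$$\mathcal T(P'')\ge\tfrac14\mathcal B(P')\gtrsim d\ln^2d.$$

This chain is lazy, and by part III it dominates $P$. □
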